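# The Observability Threshold of Analog Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor in its logarithm, the gain beyond which most discrete-time analog neural networks are observable, that is, have the shadowing property. Among networks with $n$ cells, Gaussian weights and gain $R$, the fraction of exceptions is $O(7^nR^{-1/4})$. An exponentially large gain is necessary: for $n^{20}\le R\le e^{cn}$, the fraction of exceptions tends to one, and their unobservability survives every sufficiently small change of the weights. The results hold for hyperbolic tangent, arctangent and saturated-linear activations.

## 1 INTRODUCTION

We consider how often the simulation of a recurrent neural network can be trusted. Rounding, noise and inexact evaluation of the activation function each add a small error at every step. A simulation therefore produces only a pseudo-orbit. A network is called *observable* when every sufficiently accurate pseudo-orbit stays close to a true orbit forever. In dynamics this is known as the *shadowing property* (Pilyugin, 1999).

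Garzon and Botelho (1993) raised the question for neural networks. Their main theorem asserts that all boolean networks, and all but a negligible fraction of analog networks, are observable. The boolean assertion is contradicted by cellular automata without shadowing (Blanchard and Maass, 1996). The analog assertion specifies neither a measure nor a bound. Its proof for sigmoids treats a change of gain as a conjugacy, which it is not: $\tanh(Rx)$ has one fixed point for $0<R\le1$ and three for $R>1$. We know of no later estimate of the fraction of exceptions.

Three other lines of work bear on the problem. First, orbits of a map with a large parameter can often be continued from a singular limit, as in the anti-integrable limit of Aubry and Abramovici (1990). Second, shadowing can fail when the number of unstable directions varies (Abraham and Smale, 1970; Dawson et al., 1994), and it fails on open sets of smooth maps (Yuan and Yorke, 2000; Bonatti, Díaz and Turcat, 2000). Together with universal approximation, this suggests that specially designed networks are unobservable, but it says nothing about typical ones. Third, large random networks have been studied through mean-field theory (Sompolinsky, Crisanti and Sommers, 1988) and through their expected number of equilibria (Wainrib and Touboul, 2013; Touboul, 2027). Neither chaos nor an abundance of equilibria decides observability.

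The purpose of this paper is to prove a quantitative form of the analog assertion and to find where it breaks down. Section 2 states the result. Section 3 gives an explicit criterion for observability, valid for every weight matrix. Section 4 constructs a local obstruction, and section 5 shows that a large random network contains it with probability tending to one. Section 6 lists what remains open.

## 2 DEFINITIONS AND MAIN RESULTS

This section fixes the model and the meaning of "fraction".

Let $T$ be a continuous self-map of a compact metric space. A *$\delta$-pseudo-orbit* is a sequence $(x^t)_{t\ge0}$ in which each $x^{t+1}$ is at distance less than $\delta$ from $T(x^t)$.

**Definition 2.1** *The map $T$ is observable if for every $\epsilon>0$ there is $\delta>0$ such that each $\delta$-pseudo-orbit remains within $\epsilon$ of some orbit at all times.*

Put $I=[-1,1]$. An *analog network* with $n$ cells, weight matrix $W$, bias $b$ and gain $R\ge1$ is the map

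$$T:I^n\to I^n,\qquad T(x)=\sigma[R(Wx+b)]. \tag{1}$$

The activation $\sigma$ acts on each coordinate and is one of

$$\tanh u,\qquad \tfrac2\pi\arctan u,\qquad \operatorname{sat}(u)=\max(-1,\min(u,1)).$$

Logistic networks, and saturated-linear networks with range $[0,1]$, take this form after an affine change of the state. All three functions satisfy

$$1-|\sigma(u)|\le\frac1{|u|},\qquad \sigma'(u)\le\min(1,u^{-2}),\qquad (\sigma^{-1})'(x)\le\frac{2}{(1-|x|)^2}\quad(|x|<1), \tag{2}$$

wherever the derivatives exist.

We write $[n]=\{1,\dots,n\}$, and $W_{SF}$ for the submatrix with rows $S$ and columns $F$. A network is *robustly unobservable* if (1) is unobservable for all parameters in a neighborhood of $(W,b)$.

In a *random network*, the entries of $W$ are independent standard normal variables. The bias is either zero, as in Garzon and Botelho's sigmoidal model, or an independent standard normal vector. All results hold for both choices. Let $p_n(R)$ be the probability that the network is not observable. This is a Borel event, because tracing all finite $\delta$-pseudo-orbits to distance at most $\epsilon$ is a closed condition on $(W,b)$.

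**Theorem 2.1** *For each of the three activations there are constants $c,C>0$ with the following properties.*

*(a) For all $n$ and $R\ge 1$, $p_n(R)\le C\,7^nR^{-1/4}$. In particular, $p_n(R)\to0$ as $n\to\infty$, uniformly for $R\ge e^{8n}$.*

*(b) As $n\to\infty$, $p_n(R)\to1$ uniformly for $n^{20}\le R\le e^{cn}$. In this range a random network is robustly unobservable with probability tending to one.*

*(c) For each $n\ge C$ there is $c_n>0$ such that $p_n(R)\ge c_nR^{-C}$ for all $R\ge n^{20}$.*

Thus the gain beyond which most networks are observable is $e^{\Theta(n)}$. For each fixed large $n$, the fraction of exceptions decays polynomially in $R$ and no faster.

## 3 NETWORKS OF HIGH GAIN

This section proves part (a). Here $\|\cdot\|$ denotes the maximum norm and its operator norm.

Put $M=1+\|W\|$, and define two margins.

- $\kappa_1$ is the minimum of $1$ and the numbers $\|W_{SF}^{-1}\|^{-1}$, over all invertible square submatrices of $W$.
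- $\kappa_2$ is the minimum of $1$ and the numbers $\|(Wx+b)_S\|$, over all $S,F\subset[n]$ with $\operatorname{rank}W_{SF}<|S|$ and all $x\in\mathbf R^n$ with $x_j=\pm1$ for $j\notin F$.

For $F=\emptyset$, the condition $\kappa_2>0$ says that no cell is at its threshold at a vertex of the cube. This is essentially Garzon and Botelho's condition for hard thresholds. Continuous activations call for a condition on every face.

**Theorem 3.1** *Suppose $R\kappa_1\kappa_2^2\ge64M^3$. If $\delta\le\kappa_1\kappa_2/(8M^2)$, every $\delta$-pseudo-orbit of (1) remains within $2M\delta/\kappa_1$ of an orbit.*

PROOF. Put $d=\kappa_2/(2M)$ and $K=M/\kappa_1$, so that $\delta\le d/(4K)$. For a $\delta$-pseudo-orbit $(x^t)$, let

$$h^t=Wx^t+b,\qquad S_t=\{i:|h^t_i|<\kappa_2/2\},\qquad F_t=\{j:|x^t_j|<1-d\}.$$

If $i\notin S_t$, then $1-|\sigma(Rh_i^t)|\le2/(R\kappa_2)\le d/2$. Hence $F_{t+1}\subset S_t$.

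Round the coordinates of $x^t$ outside $F_t$ to $\pm1$. This changes $h^t$ by less than $\kappa_2/2$, so its entries in $S_t$ remain below $\kappa_2$ in modulus. By the definition of $\kappa_2$, the matrix $W_{S_tF_t}$ has rank $|S_t|$. Choose $F'_t\subset F_t$ with $W_{S_tF'_t}$ square and invertible, taking $F'_t$ empty if $S_t$ is empty. A vector $v^t$ is then determined by the freely prescribed data

$$a^t=(Wv^t)_{S_t},\qquad e^t=v^t_{[n]\setminus F'_t},$$

and $\|v^t\|\le K\max(\|a^t\|,\|e^t\|)$.

Given a sequence $v$ with $\sup_t\|v^t\|\le d/2$, let $\Phi(v)$ be the sequence whose data are $e^0=0$ and

$$\begin{aligned}
e_i^{t+1}&=\sigma\big(R(h^t+Wv^t)_i\big)-x_i^{t+1} &&(i\notin S_t),\\
e_i^{t+1}&=\sigma(Rh_i^t)-x_i^{t+1},\quad a_i^t=0 &&(i\in S_t\setminus F'_{t+1}),\\
a_i^t&=R^{-1}\sigma^{-1}(x_i^{t+1}+v_i^{t+1})-h_i^t &&(i\in F'_{t+1}).
\end{aligned}$$

In the first line the argument of $\sigma$ has constant sign and modulus at least $R\kappa_2/4$. By (2), that line has Lipschitz constant at most $16M/(R\kappa_2^2)$. In the third line the argument of $\sigma^{-1}$ has modulus at most $1-d/2$, which gives the constant $32M^2/(R\kappa_2^2)$. Both constants are at most $1/(2K)$. At $v=0$, all the data have modulus at most $\delta$.

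Thus $\Phi$ is a $\frac12$-contraction of the ball into itself, and its fixed point has norm at most $2K\delta$. At the fixed point, the three lines give $x^{t+1}+v^{t+1}=T(x^t+v^t)$. Finally, $x^0+v^0\in I^n$ because $v^0$ is supported on $F_0$. $\square$

**Corollary 3.1** *For every matrix $W$, and every $b$ outside a union of at most $6^n$ hyperplanes, the network is observable at all sufficiently large gains.*

PROOF. There are at most $6^n$ choices of $S$, $F$ and the signs $s=x_{F^c}$ in the definition of $\kappa_2$. For each, take a Euclidean unit vector $\nu\in\mathbf R^S$ orthogonal to the columns of $W_{SF}$. Then

$$\|(Wx+b)_S\|\ge n^{-1/2}\,|\nu\cdot(W_{SF^c}s+b_S)|. \tag{3}$$

The right side vanishes only for $b$ in a hyperplane. $\square$

PROOF OF THEOREM 2.1(a). Almost surely, $\operatorname{rank}W_{SF}<|S|$ only when $|F|<|S|$, and then $F^c\ne\emptyset$. Given $W_{SF}$, the scalar product in (3) is normal with variance at least one. Hence $\Pr(\kappa_2<\tau)\le6^n\sqrt n\,\tau$.

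The Euclidean length of a row of the inverse of a square matrix is the reciprocal of the distance from one column to the span of the others. For a Gaussian matrix, this distance is the modulus of a standard normal variable. Hence $\Pr(\kappa_1<\tau)\le4^nn^{3/2}\tau$.

Since $\mathbf EM^3=O(n^6)$, we also have $\Pr(M>n^2R^{1/12})=O(R^{-1/4})$. Take $\tau=4n^2R^{-1/4}$. Outside these three events Theorem 3.1 applies, and their total probability is $O(7^nR^{-1/4})$. $\square$

## 4 UNOBSERVABLE NETWORKS

This section constructs an obstruction on a fixed number of cells and gives conditions under which it occurs inside a larger network.

From now on, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ its operator norm. Time is written as a subscript, and sequences carry the supremum norm. The *Lipschitz norm* of a map is its supremum norm plus its Lipschitz constant.

### 4.1 A SMALL OBSTRUCTION

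We work near saturation. For small $\eta>0$, define $u_0$, $\ell$ and a profile $\phi$ as follows.

| $\sigma$ | $u_0$ | $\ell$ | $\phi(w)$ |
|---|---|---|---|
| $\tanh$ | $\frac12\log(1/\eta)$ | $1$ | $-2e^{-2w}$ |
| $\frac2\pi\arctan$ | $2/\eta$ | $1/\eta$ | $-2/(\pi(2+w))$ |
| $\operatorname{sat}$ | $1$ | $\eta$ | $\min(w,0)$ |

In each case, as $\eta\to0$,

$$\phi_\eta(w):=\frac{\sigma(u_0+\ell w)-1}{\eta}\longrightarrow\phi(w)\quad\text{in Lipschitz norm on }I. \tag{4}$$

The next lemma allows perturbations that depend on the entire past and future, because the rest of the network will act in this way.

**Lemma 4.1** *There are an integer $k$, a $k\times k$ matrix $A$, a vector $\gamma\in\mathbf R^k$ and $\epsilon_0>0$ with the following property. Let $\mathcal E:(I^k)^{\mathbf Z}\to(\mathbf R^k)^{\mathbf Z}$ be continuous for termwise convergence and have Lipschitz norm at most $\epsilon_0$. Then for every $\delta>0$ there is a sequence in $[-\frac34,\frac34]^k$ that satisfies*

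$$w_{t+1}=A\phi(w_t)+\gamma+\mathcal E(w)_t\qquad(t\in\mathbf Z) \tag{5}$$

*with errors less than $\delta$, but has no exact solution within distance $\epsilon_0$.*

PROOF. Take a smooth map $f:\mathbf C\to\mathbf C$ with

$$f(z)=z^2\quad(|z|\le\tfrac32),\qquad f(z)=3\operatorname{Re}z-8\quad(|z-4|\le2).$$

The unstable curve of the saddle $4$ crosses the expanding unit circle. This is an instance of the change of unstable dimension mentioned in section 1.

*Approximation.* We use the method of Leshno et al. (1993), and the passage to recurrent networks of Funahashi and Nakamura (1993). Let $D=\{|z|\le6\}$. We claim that there are real-linear maps $B:\mathbf C\to\mathbf R^k$ and $U:\mathbf R^k\to\mathbf C$, and points $\beta\in\mathbf R^k$, $z_*\in\mathbf C$, such that $B$ is injective, $\beta+BD\subset[-\frac12,\frac12]^k$, and

$$z\mapsto U\phi(\beta'+Bz)+z_*-f(z)$$

has Lipschitz norm less than $10^{-4}$ on $D$ for all $\beta'$ near $\beta$.

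Polynomials are $C^1$-dense and are spanned by powers of linear forms. So it suffices to approximate $s^j$ on a bounded interval, stably under small shifts of the arguments of $\phi$.

For the smooth profiles, $\phi^{(j)}(0)\neq0$, and $\phi^{(j)}(0)s^j$ is a $C^1$-limit of $j$th difference quotients of $\lambda\mapsto\phi(\lambda s)$ at $0$. Shifts act continuously in $C^1$.

For the third profile, interpolate $s^j$ linearly with mesh $h$ on a larger interval. The interpolant is a constant plus a combination of translates of $\phi$. Moving its knots by less than $h/2$ keeps its slope within $O(h)$ of $js^{j-1}$, and its values depend continuously on the knots. Homogeneity allows us to make the arguments of $\phi$ small.

Finally, adding cells whose columns in $U$ are zero makes $B$ injective. This proves the claim.

Set $A=BU$ and $\gamma=Bz_*+\beta$. Use coordinates $w=\beta+Bz+\lambda v$, with $v$ orthogonal to the range of $B$, and the norm $\max(|z|,|v|)$. Choose first $\lambda>0$ and then $\epsilon_0$ small. Sequences with $z_t\in D$ and $|v_t|\le1$ then lie in $[-\frac34,\frac34]^k$, and for them (5) reads

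$$z_{t+1}=f(z_t)+e_t,\qquad v_{t+1}=e'_t. \tag{6}$$

Here $e$ and $e'$ are termwise continuous functions of the sequence, of Lipschitz norm at most $10^{-3}$.

*Broken orbits.* For $|\theta|\le\pi/2$, let

$$z^\theta_t=\exp(i2^t\theta)\quad(t\ge0),\qquad z^\theta_t=4-3^t(4-\cos\theta)\quad(t<0).$$

On the closed ball $\mathcal B_\theta$ of radius $0.1$ about $(z^\theta,0)$, consider the map

$$\begin{aligned}
z_t&\leftarrow z_t^\theta\sqrt{(z_{t+1}-e_t)/z^\theta_{t+1}}&&(t\ge0),\\
z_t&\leftarrow\tfrac13\big(8+\operatorname{Re}(z_{t+1}-e_t)\big)+i\operatorname{Im}e_{t-1}&&(t<0),\\
v_t&\leftarrow e'_{t-1}&&(t\in\mathbf Z),
\end{aligned}$$

with the principal square root. It has Lipschitz constant at most $0.6$ and moves the center by at most $0.002$. It therefore has a unique fixed point $w(\theta)$, which lies within $0.005$ of the center. Being a fixed point is equivalent to satisfying all of (6) except the single real equation $\operatorname{Im}z_0=\operatorname{Im}e_{-1}$.

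Let $\tau(\theta)=\operatorname{Im}(z_0-e_{-1})$ be the defect of $w(\theta)$ in that equation. If $\theta_j\to\theta$, every termwise limit point of $w(\theta_j)$ is a fixed point in $\mathcal B_\theta$ and so equals $w(\theta)$. Hence $\tau$ is continuous. Since $|\tau(\theta)-\sin\theta|\le0.006$, it takes arbitrarily small nonzero values.

For such a $\theta$, the sequence $w(\theta)$ solves (5) with a single, arbitrarily small, nonzero error. If $\epsilon_0$ is small, an exact solution within $\epsilon_0$ of $w(\theta)$ would be a second fixed point in $\mathcal B_\theta$. This is impossible. $\square$

### 4.2 THE OBSTRUCTION INSIDE A LARGE NETWORK

Fix $k,A,\gamma$ from Lemma 4.1. Put $N=n-k$ and $\eta=n^{-9}$. Let $G$ consist of the last $k$ cells, and call the first $N$ cells the *bulk*.

A *pattern* is a point $x\in I^N$ with $|x_i|\le\frac12$ on a set $P$ and $x_i=\pm1$ on $Z=[N]\setminus P$. Write $\mathbf 1$ for a vector of ones, and put

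$$h=\big(W(x,\mathbf 1)+b\big)_{[N]},\qquad Q=W_{PP},\qquad V=-Q^{-1}W_{PG}.$$

The pattern is *regular* if $Q$ is invertible and

$$\|W_{[N][n]}\|<n,\qquad\|Q^{-1}\|<n,\qquad|h_P|<1/R,\qquad x_ih_i>1/n\quad(i\in Z). \tag{7}$$

Terms involving $P$ are omitted when $P$ is empty. Finally, let $r=W_{G[N]}$, with column blocks $r_P$ and $r_Z$.

**Lemma 4.2** *Let $n$ be sufficiently large and $R\ge n^{20}$. Each regular pattern $x$ determines a point $x^*$ with $|x^*-x|=O(n^4/R)$, depending on $(W,b)$ only through the bulk rows, with the following property. If $\|r\|<n$ and*

$$\begin{aligned}
D_1&=rx^*+W_{GG}\mathbf 1+b_G-(u_0\mathbf 1+\ell\gamma)/R,\\
D_2&=r_PV+W_{GG}-\ell A/(R\eta),\\
D_3&=r_PQ^{-1}V
\end{aligned} \tag{8}$$

*all have norm less than $R^{-3/2}$, then the network is robustly unobservable.*

PROOF. *Response of the bulk.* Prescribe the states $\mathbf 1+p_t$ on $G$, for $t\in\mathbf Z$. Write the bulk state as $x+\Delta_t$, and introduce coordinates $(y_t,\zeta_t)$ by

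$$\Delta_{t,Z}=\zeta_t,\qquad\Delta_{t,P}=Vp_t-Q^{-1}W_{PZ}\zeta_t+y_t.$$

Suppose that $|p_t|,|y_t|,|\zeta_t|\le n^{-6}$. Then $|\Delta_t|\le3n^{-4}$. The input $h_t=h+W_{[N][n]}(\Delta_t,p_t)$ to the bulk equals $h_P+Qy_t$ on $P$. On $Z$ it has the signs of $x$ and moduli at least $1/(2n)$. The network equations for the bulk are therefore equivalent to

$$y_t=Q^{-1}\big[R^{-1}\sigma^{-1}(x_P+\Delta_{t+1,P})-h_P\big],\qquad\zeta_{t+1}=\sigma(Rh_{t,Z})-x_Z. \tag{9}$$

By (2) and (7), the right sides have size $O(n^2/R)$. Their Lipschitz constants in $(y,\zeta,p)$ are $O(n^3/R)$ and $O(n^5/R)$, respectively.

By contraction, (9) has a unique solution $(y,\zeta)$ in the stated ball for each $p$. This solution has size $O(n^2/R)$ and is $O(n^5/R)$-Lipschitz in $p$. By compactness and uniqueness, it is also termwise continuous in $p$. For $p=0$, uniqueness makes it a constant sequence $(y^*,\zeta^*)$. Let $x^*$ be the corresponding bulk state. It depends continuously on the bulk rows, and $|x^*-x|=O(n^4/R)$.

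*Equation on $G$.* The input to $G$ at time $t$ is

$$(rx^*+W_{GG}\mathbf 1+b_G)+(r_PV+W_{GG})p_t+\mathcal R(p)_t,$$

where

$$\mathcal R(p)_t=r_P(y_t-y^*)+(r_Z-r_PQ^{-1}W_{PZ})(\zeta_t-\zeta^*).$$

For $w\in(I^k)^{\mathbf Z}$, take $p_t=\eta\phi_\eta(w_t)$, so that the state on $G$ is $\sigma(u_0\mathbf 1+\ell w_t)$. The requirement that $R$ times the input equal $u_0\mathbf 1+\ell w_{t+1}$ is equation (5), with

$$\mathcal E(w)_t=A(\phi_\eta-\phi)(w_t)+\frac R\ell D_1+\frac{R\eta}\ell D_2\phi_\eta(w_t)+\frac R\ell\mathcal R(p)_t.$$

By (4) and $\ell\ge\eta$, the first three terms tend to zero in Lipschitz norm as $n\to\infty$, uniformly in $R\ge n^{20}$. The map $\mathcal R$ vanishes at $0$ and is $O(n^8/R)$-Lipschitz. For the smooth activations $\ell\ge1$, so the last term has Lipschitz norm $O(n^8\eta)=O(1/n)$.

For $\operatorname{sat}$ we have $\zeta=0$, and $\sigma^{-1}$ is the identity. Then (9) gives

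$$R\,\mathcal R(p)_t=D_3p_{t+1}+r_PQ^{-1}(y_{t+1}-y^*).$$

Since $\ell=\eta$, the last term of $\mathcal E$ has Lipschitz norm $O(R^{-3/2}+n^7/R)$. Thus Lemma 4.1 applies in all three cases.

*Failure of tracing.* A sequence $w$ supplied by Lemma 4.1, together with its bulk response, gives a two-sided $\ell\delta$-pseudo-orbit of $T$. Suppose $T$ is observable. Given $\epsilon$, take $\delta$ small, trace this pseudo-orbit from time $-j$, and pass to a limit as $j\to\infty$. We obtain a two-sided orbit $(X_t)$ within $\epsilon$ of it.

Define $w'$ by $u_0\mathbf 1+\ell w'_{t+1}=R(WX_t+b)_G$. Then $|w'_t-w_t|\le C'\epsilon+\delta$, where $C'$ depends only on the network. For small $\epsilon$ and $\delta$, the sequence $w'$ lies in $I^k$, and the coordinates $(y,\zeta)$ of $(X_t)$ lie in the ball where (9) has a unique solution. Hence $w'$ solves (5) exactly and is within $\epsilon_0$ of $w$, a contradiction.

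All the hypotheses are open conditions on $(W,b)$, so the unobservability is robust. $\square$

PROOF OF THEOREM 2.1(c). Take $x=\mathbf 1$ and $P=\emptyset$. With positive probability, independent of $R$, this pattern is regular and $|b_G|\le1$. Condition on the bulk rows and on $b_G$ in this event.

The bounds on $D_2$ and $D_1$ confine the $k^2+k$ independent normal variables in $W_{GG}$ and $rx^*$ to windows of width of order $R^{-3/2}$ in a bounded region. Their variances lie between $1$ and $n$. The remaining part of $r$ is independent of them, and with probability bounded below it makes $\|r\|<n$. Lemma 4.2 gives $p_n(R)\ge c_nR^{-3k(k+1)/2}$. $\square$

## 5 LARGE RANDOM NETWORKS

This section proves part (b). A single pattern is unlikely to make the quantities (8) small. We show that the bulk rows supply so many different regular patterns that the independent matrix $r$ fits one of them. Throughout, *with high probability* means with probability tending to one as $n\to\infty$.

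### 5.1 A ZERO-ONE LAW

The second moments below are bounded, which by itself yields only a positive probability. The next lemma closes the gap. It plays the role of small subgraph conditioning (Robinson and Wormald, 1994). Second moments at complex parameters are also used, for other purposes, by Bencs et al. (2026).

Let $g,g'$ be independent standard normal vectors, of a dimension that may depend on $n$. Put $g^{(t)}=tg+\sqrt{1-t^2}\,g'$.

**Lemma 5.1** *Let $X_n\ge0$ satisfy $\mathbf EX_n(g)=1$ and*

$$\mathbf E\,X_n(g)X_n(g^{(t)})=F_n(t)+o(1)\quad\text{uniformly for }t\in[-1,1],$$

*where the $F_n$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $[-1,1]$. Then $\Pr(X_n\le\epsilon_n)\to0$ whenever $\epsilon_n\to0$.*

PROOF. It suffices to prove this along a subsequence of any given subsequence. On the circle, with normalized measure, put

$$Y_n(\theta)=X_n(g\cos\theta+g'\sin\theta).$$

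This process is stationary. By Montel's theorem, we may assume that $C_n(\theta)=\mathbf EY_n(0)Y_n(\theta)$ converges uniformly to a real-analytic function $C_\infty$. The Fourier coefficients satisfy

$$\mathbf E|\widehat Y_n(j)|^2=\widehat C_n(j)\to\widehat C_\infty(j),\qquad\sum_j\widehat C_n(j)=C_n(0)\to\sum_j\widehat C_\infty(j).$$

The tails of these sums are thus uniformly small, so the laws of $Y_n$ are tight in $L^2$. Pass to a limit $Y$ in law. The second moments are bounded, so $\mathbf E\int Y=1$. Also, $\mathbf E|\widehat Y(j)|^2\le\widehat C_\infty(j)$ decays exponentially, so $Y$ is almost surely real-analytic.

Let $\chi_\epsilon(s)=\max(0,1-|s|/\epsilon)$. The variables $Y_n(\theta)$ and $Y_n(\theta+\pi/2)$ are independent. Passing to the limit gives

$$\mathbf E\int\chi_\epsilon(Y(\theta))\,\chi_\epsilon(Y(\theta+\pi/2))\,d\theta=\Big(\mathbf E\int\chi_\epsilon(Y(\theta))\,d\theta\Big)^2.$$

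A nonzero analytic function on the circle has finitely many zeros. Letting $\epsilon\to0$ therefore shows that $p=\Pr(Y\equiv0)$ satisfies $p=p^2$. Since $\mathbf E\int Y=1$, we have $p=0$. Finally,

$$\limsup_n\Pr(X_n\le\epsilon_n)\le2\,\mathbf E\int\chi_\epsilon(Y),$$

and the right side tends to $2p=0$ as $\epsilon\to0$. $\square$

### 5.2 THE SUPPLY OF PATTERNS

Let $\alpha>0$ be a small constant and $m=\lfloor\alpha N\rfloor$. Define a probability measure $\nu$ on patterns as follows. The set $P$ is a uniform $m$-subset of $[N]$. Given $P$, the coordinates are independent, uniform in $[-\frac12,\frac12]$ on $P$ and uniform in $\{\pm1\}$ on $Z$.

For $i\le N$, let $g_i$ be row $i$ of $W$, followed by $b_i$ if biases are present. Let $\tilde x$ be $x$ followed by $k'$ ones, where $k'=k$ or $k+1$ accordingly. Put $\hat x=\tilde x/|\tilde x|$ and $\xi_i=g_i\cdot\hat x$, so that $h_i=|\tilde x|\xi_i$.

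Let $\omega=e^{-n}$, and let $\psi$ be the density of $\mathcal N(0,\omega^2)$ with respect to $\mathcal N(0,1)$. Define a random measure $\mu$ by

$$\mu(dx)=L_x\,\nu(dx),\qquad L_x=\prod_{i\in Z}\big(1+x_i\operatorname{sgn}\xi_i\big)\prod_{i\in P}\psi(\xi_i).$$

Its total mass $|\mu|$ has mean one.

For two patterns $x,x'$, put

$$N_0=|Z\cap Z'|,\qquad s=\frac1{N_0}\sum_{i\in Z\cap Z'}x_ix'_i,\qquad j=|P\cap P'|.$$

Call the pair *separated* if $|s|\le s_0$ and $j\le2\alpha m$. Here $s_0\le\frac1{10}$ is an absolute constant, chosen in the next proof.

**Lemma 5.2** *For each sufficiently small $\alpha$, we have $\Pr(|\mu|\le\epsilon_n)\to0$ whenever $\epsilon_n\to0$. Moreover, there is $c_1>0$ such that*

$$\mathbf E\,(\mu\otimes\mu)\{\text{pairs that are not separated}\}=O(e^{-c_1n}).$$

PROOF. Put $q=\hat x\cdot\hat x'$ and $a=\frac2\pi\arcsin(tq)$. In each row, the projections of $g_i$ on $\hat x$ and of $g_i^{(t)}$ on $\hat x'$ have correlation $tq$, and their signs have correlation $a$. A row in $Z\cap Z'$ therefore contributes the factor $1+ax_ix_i'$ to $\mathbf E\,L_x(g)L_{x'}(g^{(t)})$. A row in exactly one of $P,P'$ contributes $1$, since $\psi$ is even. A Gaussian integral gives the factor for rows in $P\cap P'$. Altogether,

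$$\Gamma_t:=\mathbf E\,L_x(g)L_{x'}(g^{(t)})=(1+a)^{N_0\frac{1+s}2}(1-a)^{N_0\frac{1-s}2}\big(1-(1-\omega^2)^2t^2q^2\big)^{-j/2}. \tag{10}$$

Write $q=\lambda(s+\zeta)$, where

$$\lambda=\frac{N_0}{|\tilde x||\tilde x'|},\qquad\zeta=\frac1{N_0}\Big(k'+\sum_{i\in P\cup P'}x_ix_i'\Big).$$

For large $n$ we have $1-3\alpha\le\lambda\le1$ and $|\zeta|\le2\alpha$, so $|q-s|\le5\alpha$. Assume $\alpha\le s_0/10$.

*Pairs with $|s|\le s_0$.* Let $t$ be complex and within $s_0$ of some $t_0\in[-1,1]$. Put $\tau=2\lambda t_0/\pi$. Then $a=(\tau+O(s_0))(s+\zeta)$. Expanding the logarithm of (10) gives, with absolute implied constants,

$$N_0^{-1}\log|\Gamma_t|=\tau s(s+\zeta)-\tfrac12\tau^2(s+\zeta)^2+O(s_0)(s^2+\zeta^2).$$

For $|\tau|\le2/\pi$ we have $\tau-\tau^2/2<0.435$ and $|\tau-\tau^2|<1.05$. Also $1.05|s\zeta|\le0.01s^2+28\zeta^2$. We can therefore fix $s_0$ so that

$$|\Gamma_t|\le\exp\big(N_0(0.45s^2+30\zeta^2)\big). \tag{11}$$

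If $S$ is a sum of independent symmetric variables whose squared bounds add up to $v$, then $\mathbf Ee^{\beta S^2}\le(1-2\beta v)^{-1/2}$ for $0\le 2\beta v<1$. Given $P$ and $P'$, the variables $N_0s$ and $N_0\zeta-k'$ are independent sums of this kind, with $v=N_0$ and $v\le m/2$. So for small $\alpha$, the right side of (11) has bounded conditional mean given $P,P'$.

It follows that

$$F_n(t)=\iint_{|s|\le s_0}\Gamma_t\,d\nu\,d\nu$$

is holomorphic and uniformly bounded on a fixed neighborhood of $[-1,1]$. Moreover, the part of $F_n(1)$ with $j>2\alpha m$ is exponentially small, because $j$ is hypergeometric with mean at most $\alpha m$.

By Lemma 5.1, both assertions now follow if the pairs with $|s|>s_0$ contribute an exponentially small amount to $\iint\Gamma_t\,d\nu\,d\nu$, uniformly for $t\in[-1,1]$.

For these pairs, $\vartheta:=\arccos|q|\le\arccos(s_0/2)$. The last factor in (10) is at most $\min(2/\vartheta,1/\omega)^j$. Condition on $P$, $P'$ and the coordinates of both patterns in $P\cup P'$. Then $q$ is a function of $s$, which takes at most $N+1$ values. The probability of a given value, multiplied by the first two factors in (10), equals

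$$\Pr\big(\operatorname{Bin}(N_0,p')=N_0p\big),\qquad p=\frac{1-|s|}2,\qquad p'=\frac{1-a\operatorname{sgn}s}2\ge\frac\vartheta\pi. \tag{12}$$

*Pairs with $|s|>s_0$ and $\vartheta\ge\alpha^{3/4}$.* By strict convexity of $1-\cos\vartheta$ on $[0,\pi/2]$, there is $c_0>0$, depending only on $s_0$, with $(1-\cos\vartheta)/2\le(1-2c_0)\vartheta/\pi$. For small $\alpha$, then,

$$p\le(1-\cos\vartheta)/2+3\alpha\le(1-c_0)p'.$$

By Chernoff's bound for (12), these pairs contribute at most

$$(N+1)\exp\big(-c_0^2N_0\alpha^{3/4}/(2\pi)\big)\,(2\alpha^{-3/4})^{\alpha N}.$$

This is exponentially small when $\alpha$ is small.

*Pairs with $\vartheta<\alpha^{3/4}$.* For one choice of sign, $|\hat x\mp\hat x'|\le\vartheta$. Comparing moduli on $Z\cap Z'$ gives $\sqrt{N_0}\,\big||\tilde x|^{-1}-|\tilde x'|^{-1}\big|\le\vartheta$. Together these imply

$$|x\mp x'|\le3\vartheta\sqrt N.$$

Each index in exactly one of $P,P'$ adds at least $\frac14$ to $|x\mp x'|^2$. For small $\alpha$ this forces $j\ge0.9m$, an event of probability at most $2^m\alpha^{0.9m}$.

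Put $\varrho=\min_\pm|(x\pm x')_{P\cap P'}|$. The last factor in (10) is at most $\Lambda=\min(6\sqrt N/\varrho,1/\omega)^j$. Given $P$, $P'$ and $x$, the vector $x'_{P\cap P'}$ has density at most one. The unit ball of $\mathbf R^j$ has volume at most $(2\pi e/j)^{j/2}$. So for $j\ge0.9m$ and an absolute constant $C_0$,

$$\Pr(\Lambda>u\mid P,P')\le(C_0/\sqrt\alpha)^m/u.$$

Since $\Lambda\le e^{n^2}$, its conditional mean is $O(n^2)(C_0/\sqrt\alpha)^m$. Bounding (12) by one, we find that these pairs contribute $O(n^3)(2C_0\alpha^{0.4})^m$. This too is exponentially small when $\alpha$ is small. $\square$

For a regular pattern, let $E^0_x\subset\mathbf R^P\subset\mathbf R^N$ be the span of $x_P$ and the columns of $V$ and $Q^{-1}V$. Let $\Pi$ be the orthogonal projection onto it. Call $x$ *good* if it is regular and

$$|Va+Q^{-1}Va'|\ge\frac{|a|}{18}\quad(a,a'\in\mathbf R^k),\qquad\sum_i\Pi_{ii}^2\le\frac{K_1}m. \tag{13}$$

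**Lemma 5.3** *There is $K_1$, depending only on $k$, such that $\mathbf E\,\mu\{x\text{ not good}\}\to0$ for each sufficiently small $\alpha$, uniformly for $R\le e^{n/2}$.*

PROOF. We use the planting argument (see Achlioptas and Coja-Oghlan, 2008). The expectation is the probability that $x$ is not good when $x$ is drawn from $\nu$ and the rows are then drawn with density $L_x$. Under this law,

$$g_i=g_i^0+(\xi_i-g^0_i\cdot\hat x)\hat x.$$

Here, given $x$, the $g_i^0$ and $\xi_i$ are all independent, and the $g_i^0$ are standard normal. On $P$, $\xi_i$ has law $\mathcal N(0,\omega^2)$. On $Z$, $x_i\xi_i$ is the modulus of a standard normal variable.

*Regularity.* With high probability, $\|W_{[N][n]}\|=O(\sqrt n)$ and $|h_P|\le2n\omega<1/R$. The last condition in (7) fails with probability $O(n^{-1/2})$. The rows of $Q$ are independent and centered normal, with covariance $\mathrm{Id}-(1-\omega^2)\hat x_P\hat x_P^{\mathsf T}\ge\frac12\mathrm{Id}$. The inverse of an $m\times m$ standard normal matrix has norm at least $u$ with probability at most $2.35\sqrt m/u$ (Sankar, Spielman and Teng, 2006). Hence $\|Q^{-1}\|<n$ with high probability.

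*The first inequality in (13).* Put $H=W_{PG}$, and let $Q^0,H^0$ be the corresponding blocks of $g^0$. With high probability, $[Q\ H]$ differs from $[Q^0\ H^0]$ by at most $2\sqrt{\alpha m}$ in norm, and both have norm at most $3\sqrt m$.

The Gram matrix of $[Q^0H^0/m\ \ H^0/\sqrt m]$ tends in probability to the $2k\times2k$ identity, as one sees by conditioning on $H^0$. Replacing $Q^0,H^0$ by $Q,H$ changes this $m\times2k$ matrix by $O(\sqrt\alpha)$. So for small $\alpha$, with high probability, $|QHa+Ha'|\ge m|a|/2$ for all $a,a'$. The inequality now follows from

$$Q^2(Va+Q^{-1}Va')=-(QHa+Ha'),\qquad\|Q\|^2\le9m.$$

*The second inequality.* Given $x$, the rows of $[Q\ H]$ are independent and centered normal, with covariance $\mathrm{Id}-(1-\omega^2)\hat x_{P\cup G}\hat x_{P\cup G}^{\mathsf T}$. Their joint law is therefore invariant under $(Q,H)\mapsto(OQO^{\mathsf T},OH)$ for every orthogonal $O$ fixing $x_P$. This operation takes $E_x^0$ to $OE_x^0$. Thus, given its dimension, $E^0_x\cap x_P^\perp$ is a uniform subspace of the orthogonal complement of $x_P$ in $\mathbf R^P$.

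We can therefore couple $E_x^0$ to lie in the column space of an $m\times(2k+1)$ matrix $\Xi$ whose first column is $x_P$ and whose other entries are independent standard normal variables. The rows $\Xi_i$ are independent and identically distributed, with covariance $\operatorname{diag}(\frac1{12},1,\dots,1)$. By the law of large numbers, with high probability,

$$\Pi_{ii}\le13|\Xi_i|^2/m\quad(i\in P),\qquad\sum_i|\Xi_i|^4\le2m\,\mathbf E|\Xi_1|^4.$$

This gives $K_1$. $\square$

### 5.3 FITTING THE LAST CELLS

PROOF OF THEOREM 2.1(b). Fix $\alpha$ small enough for Lemmas 5.2 and 5.3 and for

$$(2K_1\alpha)^{1/4}+4\sqrt\alpha\le\tfrac14.$$

Put $d=k(2k+2)$ and $c=\min(\frac12,c_1/(8d))$. Consider any sequence of gains with $n^{20}\le R\le e^{cn}$.

*Conditioning.* By Lemma 5.3 and Markov's inequality, there is $\epsilon_n\to0$ such that, with high probability, the patterns that are not good have $\mu$-mass at most $\epsilon_n$. By Lemma 5.2, with high probability $|\mu|>\epsilon_n+1/n$ and the non-separated pairs have mass at most $e^{-c_1n/2}$.

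Fix bulk rows with these properties, and let $\bar\mu$ be the normalized restriction of $\mu$ to good patterns. Then

$$(\bar\mu\otimes\bar\mu)\{\text{pairs that are not separated}\}\le n^2e^{-c_1n/2}. \tag{14}$$

Fix also $W_{GG}$ and $b_G$, of norm at most a constant $K_2$. Their law does not depend on $n$, so it suffices to show that the conditional probability of robust unobservability tends to one, for every $K_2$ and every sequence of such choices. Only $r$ remains random, and it is a standard normal matrix.

*Subspaces.* For good $x$, let $E_x=E^0_x+\mathbf Rx^*$, with orthogonal projection $\Pi_x$. Since $x_P\in E_x^0$ and $|x^*-x|=o(1)$, we have $\Pi_x=\Pi+ee^{\mathsf T}$ for a unit vector $e\perp E_x^0$ satisfying

$$e=\frac{x_Z}{\sqrt{N-m}}+o(1),\qquad e\cdot x^*=\sqrt{N-m}+o(1).$$

For a separated pair of good patterns, (13) and the Cauchy–Schwarz inequality give

$$\|\Pi\Pi'\|^2\le\sum_{i\in P\cap P'}\Pi_{ii}\le(2K_1\alpha)^{1/2}.$$

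Also $|\Pi e'|,|\Pi'e|\le2\sqrt\alpha$ and $|e\cdot e'|\le s_0+o(1)$. Hence, for large $n$,

$$\|\Pi_x\Pi_{x'}\|\le\tfrac12. \tag{15}$$

*Targets.* The quantities (8) depend on $r$ only through $r\Pi_x$. We construct a matrix $r^x$ of bounded norm, with rows in $E_x$, at which all three vanish.

By (13), and because $\ell/(R\eta)\le n^{-2}$, the rule

$$Va+Q^{-1}Va'\longmapsto\big(\ell A/(R\eta)-W_{GG}\big)a$$

defines a linear map of bounded norm. Extend it by zero on the orthogonal complement of its domain. At the resulting matrix, $D_2=D_3=0$ and $|D_1|=O(\sqrt N)$. Subtracting the bounded matrix $D_1e^{\mathsf T}/(e\cdot x^*)$ makes $D_1$ zero and leaves $D_2,D_3$ unchanged. This defines $r^x$, measurably in $x$.

Let $\mathcal T_x$ be the Frobenius ball of radius $R^{-2}$ about $r^x$ in the space of $k\times N$ matrices with rows in $E_x$. If $r\Pi_x\in\mathcal T_x$, each quantity in (8) has norm at most $n^3R^{-2}<R^{-3/2}$. This space has dimension at most $d$, so for a constant $c'>0$,

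$$\Pr(r\Pi_x\in\mathcal T_x)\ge c'R^{-2d}\ge c'e^{-c_1n/4}. \tag{16}$$

*Hitting a target.* Define

$$X_n(r)=\int\frac{\mathbf 1\{r\Pi_x\in\mathcal T_x\}}{\Pr(r\Pi_x\in\mathcal T_x)}\,\bar\mu(dx).$$

It has mean one. By (14) and (16), the non-separated pairs contribute $O(n^2e^{-c_1n/4})$ to $\mathbf EX_n(r)X_n(r^{(t)})$, uniformly in $t$.

For a separated pair, choose orthonormal bases of $E_x$ and $E_{x'}$ from a singular value decomposition of $\Pi_x\Pi_{x'}$. The joint density of the two projected matrices, divided by the product of their densities, is then a product of at most $d$ Mehler kernels

$$(1-t^2\rho^2)^{-1/2}\exp\frac{2t\rho uu'-t^2\rho^2(u^2+u'^2)}{2(1-t^2\rho^2)}.$$

The contribution of the pair is the average of this product over $\mathcal T_x\times\mathcal T_{x'}$, with respect to a probability measure that does not depend on $t$. By (15), each singular value $\rho$ is at most $\frac12$, and the coordinates $u,u'$ are bounded on the targets. The total contribution of the separated pairs is therefore holomorphic and uniformly bounded for $|t|<\frac32$.

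By Lemma 5.1, $X_n(r)>0$ with high probability, so $r\Pi_x\in\mathcal T_x$ for some good pattern $x$. Also $\|r\|<n$ with high probability. By Lemma 4.2, the network is then robustly unobservable. $\square$

## 6 CONCLUSION AND OPEN PROBLEMS

The unobservable analog networks of a given size form a vanishing fraction as the gain grows, and outside a small set the tracing error is proportional to the simulation error. For fully connected Gaussian networks, the gain needed is exponential in the number of cells. In the range of Theorem 2.1(b), the exceptions are the overwhelming majority. The obstruction found there is local: it shows that some arbitrarily accurate simulations cannot be traced, but not that a simulation from a random initial state meets it.

Several questions remain. First, we have not shown that $n^{-1}\log R$ has a single critical value, and the constants $c$, $8$ and $20$ are not optimized. Second, part (b) does not cover $R<n^{20}$. The scaling $R\asymp n^{-1/2}$ of mean-field theory is of particular interest, and there the contraction used in (9) is unavailable. Finally, Corollary 3.1 applies to symmetric and sparse weight matrices, but their thresholds may be much smaller than the one found here.
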